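# Undecidability of the convergence of Newton's method for singular systems with constant rank derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many sufficient convergence criteria are known for Newton's method with the Moore–Penrose inverse when the derivative has constant rank. We show that they cannot be completed to an exact effective criterion. From any Diophantine equation we construct a real polynomial system whose derivative has a one-dimensional kernel everywhere and whose least-squares stationary points form a line of global minimizers, with nonzero residual. If the equation is unsolvable, Newton's method converges from every initial point. Otherwise it is unbounded from almost every initial point. A second construction exchanges the two cases. Hence local, semi-local and global convergence are all undecidable for constant rank systems with integer coefficients, bounded degree and at most 43 unknowns, and neither convergence nor divergence is semi-decidable. We also show that every rational map with a nowhere vanishing real denominator is simulated exactly by the classical Newton method for a square polynomial system. This transfers the dichotomy, for almost all initial points, to square systems with nonisolated singular zeros.

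*Keywords:* Newton's method; Singular system; Moore–Penrose inverse; Convergence criterion; Undecidability

## 1. Introduction

Let $f:\mathbb R^m\to\mathbb R^l$ be differentiable, and consider the system $f(x)=0$. When $f'(x)$ is not invertible, Newton's method is written, following Ben-Israel [2], with the Moore–Penrose inverse:
$$
x_{k+1}=N_f(x_k):=x_k-f'(x_k)^\dagger f(x_k),\qquad k=0,1,\dots. \tag{1.1}
$$
The fixed points of $N_f$ form the set
$$
Z=\{\xi: f'(\xi)^\dagger f(\xi)=0\},
$$
which is also the set of stationary points of $\|f\|^2$.

The convergence theory of (1.1) has a local, a semi-local and a global part (see [19]). They correspond to three questions.

- **(L)** Given $\xi\in Z$, is there a ball about $\xi$ from every point of which (1.1) converges?
- **(S)** Given $x_0$, does (1.1) converge?
- **(G)** Does (1.1) converge from every initial point?

For invertible derivatives, the standard sufficient conditions for (S) are those of Kantorovich [11] and Smale [17], which Wang [18] unified by means of Lipschitz conditions with $L$-average. Dedieu and Shub [7] treated overdetermined systems, and Dedieu and Kim [6] analytic systems with constant rank derivatives. Xu and Li [19] obtained a criterion for constant rank systems under Wang's conditions. Further criteria are due to Li, Hu and Wang [13], and Zeng [20] proved quadratic convergence to semiregular nonisolated zeros. For constant rank systems, this line of work gives sufficient conditions for convergence to a point of $Z$. It is natural to ask whether it can end in a condition that is also necessary. For a polynomial system with integer coefficients the data are finite, so one may hope for a test.

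Several negative results about Newton's method are known, but they do not settle this. McMullen [15] excluded generally convergent complex rational root-finding iterations in degree at least four. Griewank and Osborne [9] found chaotic and divergent behavior at irregular singular zeros. The closest result is that the set of good initial points for a certain cubic cannot be decided by a real number machine [5, Chapter 2]. That theorem concerns the geometry of a set of real points. It gives no undecidability for rational data, and it does not bear on (L), whose answer at a zero of a polynomial in one variable is always positive.

Outside Newton's method, Arnold [1] proved that stability of equilibria has no algebraic criterion. Undecidability theorems are known for saturated linear maps [4] and polynomial differential equations [8]. In those settings the dynamics can be chosen quite freely. Here it cannot: a Newton step is a descent direction for $\|f\|^2$, and for a polynomial system of constant rank $N_f$ is analytic.

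In the present paper we prove that no exact effective criterion exists. To each polynomial $P$ with integer coefficients we attach a real polynomial system with
$$
\operatorname{rank}f'(x)=m-1<\min\{m,l\}\qquad\text{for all }x,
$$
which is the singular case studied in [19]. Its set $Z$ is a line of global minimizers of $\|f\|$. If $P$ has no zero in nonnegative integers, then (1.1) converges from every initial point. If $P$ has such a zero, then (1.1) is unbounded from every point of an explicit open set of full measure. A variant exchanges the two cases. Thus (L), (S) and (G) are undecidable, and every effective sufficient criterion misses some system for which the method converges globally.

These systems have nonzero residual. This is unavoidable for (L): at a true zero near which the rank is constant, [19, Corollary 4.2] gives a positive answer. We show that the other hypothesis in that statement is just as essential. For square systems with singular nonisolated zeros, it is undecidable whether the classical Newton method converges to a zero from almost every initial point or from almost none.

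Two ideas come from elsewhere. Searching for integer solutions with oscillating functions along a curve goes back to Richardson [16]. The tendency of pseudoinverse motion to drift along the fibers of a map is familiar from robotics [12]. Our work consists in making the Newton iteration itself carry out such a search from almost every initial point, and convert the outcome into a drift along $Z$.

Section 2 studies a class of triangular systems. The two dichotomy theorems are proved in Section 3. Section 4 contains the undecidability statements, the application to square systems and an example.

## 2. Notions and preliminary results

All norms are Euclidean, $\mathbb N=\{0,1,\dots\}$, and $\mathbb C$ is identified with $\mathbb R^2$. A polynomial in complex variables means a polynomial in their real and imaginary parts, and all derivatives of such polynomials are real derivatives. Along a Newton sequence we often omit the index $k$. We then mark the next value by $+$ and write $\Delta u=u^+-u$. The symbols $O$ and $o$ refer to $k\to\infty$ unless stated otherwise. Their constants may depend on the system and on the initial point.

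We use the theorem of Davis, Putnam, Robinson and Matiyasevich [14] in Matiyasevich's form with nine unknowns (see [10]).

**Lemma 2.1.** *For every recursively enumerable set $\mathcal B\subset\mathbb N$ there is $P\in\mathbb Z[e,a_1,\dots,a_9]$ such that $e\in\mathcal B$ if and only if $P(e,\cdot)$ has a zero in $\mathbb N^9$.*

The next lemma supplies a least-squares problem for which Newton's method converges globally but very slowly.

**Lemma 2.2.** *Let $q$ be a positive multiple of $4$. One can compute an even polynomial $\pi\in\mathbb Q[r]$ and an integer $\Lambda$ such that the polynomial map*
$$
b(h)=\bigl(h,\ \pi(|h|),\ \Lambda|h|^{q/2}h,\ \Lambda|h|^{q}h\bigr),\qquad h\in\mathbb R\ \text{ or }\ h\in\mathbb C,
$$
*has injective derivative, satisfies $\|b(h)\|\ge\|b(0)\|=1$, and satisfies*
$$
b'(h)^\dagger b(h)=(2-\varphi(|h|))\,h. \tag{2.1}
$$
*Here $\varphi$ is an even rational function, the same for $\mathbb R$ and $\mathbb C$, and for some $c>0$,*
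$$
\varphi(r)=(c+o(1))r^q\ \ (r\to0),\qquad 0<\varphi(r)<2\ \ (r>0),\qquad 0<\varphi(\infty)<2. \tag{2.2}
$$

**Proof.** The first component makes $b'$ injective. Since $b$ is equivariant under the reflection fixing $h$, the vector $b'(h)^\dagger b(h)$ is a real multiple of $h$. So it suffices to consider real $h=r$.

Write $\pi=1+\sum_{j=1}^{q/2}\pi_jr^{2j}$ and $T=1+2\pi'^2-\pi\pi'/r$. The coefficient of $r^{2j-2}$ in $T$ is $-2j\pi_j$ plus a polynomial in $\pi_1,\dots,\pi_{j-1}$. We may therefore choose the $\pi_j$ successively so that $r^q$ divides $T$. As $\deg T<2q$, we have $|T|\le C(r^q+r^{2q})$ for a computable $C$. Take $\Lambda^2>C$, and put $n_1=q/2+1$, $n_2=q+1$. Then
$$
\frac{\langle b,b'\rangle}{r}=2+2\pi'^2-T+\Lambda^2(n_1r^q+n_2r^{2q})\ge2,
$$
and
$$
\varphi=2-\frac{\langle b,b'\rangle}{r\|b'\|^2}
=\frac{T+\Lambda^2\bigl(n_1(2n_1-1)r^q+n_2(2n_2-1)r^{2q}\bigr)}{1+\pi'^2+\Lambda^2(n_1^2r^q+n_2^2r^{2q})}.
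$$
The first formula shows that $\|b\|$ increases with $|r|$ and that $\varphi<2$. The second gives the rest, with $\varphi(\infty)=2-1/n_2$. $\square$

**Definition 2.1.** Let $u=(u_1,\dots,u_n)$, where $u_1=s$ is real and each other $u_j$ is real or complex. Put $h_1=s$ and
$$
h_j=Q_ju_j+\chi_j\qquad(j\ge2).
$$
Here $Q_j,\chi_j$ are polynomials in $u_1,\dots,u_{j-1}$ with values in the same field as $u_j$, $Q_j$ vanishes nowhere, $Q_j(0)=1$ and $\chi_j(0)=0$. Let $\alpha(u)$ be a real polynomial divisible by $s^3$ with $s\alpha\ge0$. The system
$$
f(u,y,t)=\bigl(b(h_1),\dots,b(h_n),\ y+s+t\alpha(u)\bigr),\qquad y,t\in\mathbb R,
$$
is called a *cascade*. We denote its number of real unknowns by $m$.

**Lemma 2.3.** *For a cascade $f$ the following assertions hold.*

(i) *$\operatorname{rank}f'=m-1$ everywhere. The set $Z$ is the $t$-axis and consists of global minimizers of $\|f\|$. Moreover, $N_f$ is a polynomial map divided by a positive polynomial.*

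(ii) *With $\beta=\alpha'(u)\Delta u$, a Newton step is given by*
$$
s^+=-(1-\varphi(s))s, \tag{2.3}
$$
$$
u_j^+=-\Bigl(1-\varphi(|h_j|)+\frac{Q_j'\Delta u}{Q_j}\Bigr)u_j-\frac{(2-\varphi(|h_j|))\chi_j+\chi_j'\Delta u}{Q_j}, \tag{2.4}
$$
$$
(1+\alpha^2)y^+=\alpha^2y-s^+-(\alpha+\beta)t,\qquad \Delta t=\alpha\,\Delta y. \tag{2.5}
$$

(iii) *Along every Newton sequence, $u\to0$.*

**Proof.** Write $f=B\circ\Phi$, where $\Phi=(h_1,\dots,h_n,\Psi)$ and $\Psi=y+s+t\alpha$. The derivative $B'$ is block diagonal and injective. The derivative of $\Phi$ with respect to $(u,y)$ is block triangular and invertible. Hence $f'=B'\Phi'$ is a full rank factorization, the rank is $m-1$, and (see [3])
$$
f'^\dagger=\Phi'^\dagger B'^\dagger=\Phi'^T(\Phi'\Phi'^T)^{-1}(B'^TB')^{-1}B'^T.
$$
This gives the stated form of $N_f$. By (2.1), the Newton step $\Delta x$ is characterized by
$$
h_j'\Delta x=-(2-\varphi(|h_j|))h_j,\qquad \Psi'\Delta x=-\Psi,\qquad \Delta x\perp\ker\Phi'.
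$$
The kernel is spanned by $(0,-\alpha,1)$. Expanding these relations gives (ii). They also show that $Z=\Phi^{-1}(0)$, which is the $t$-axis. Each component block of $f$ has minimal norm there, so (i) holds.

We prove (iii) by induction on $j$. Suppose that $u_1,\dots,u_{j-1}$ tend to zero, which is vacuous for $j=1$. Then $h_j=(1+o(1))u_j+o(1)$ and
$$
|u_j^+|\le\bigl(|1-\varphi(|h_j|)|+o(1)\bigr)|u_j|+o(1).
$$
Fix $\delta>0$. By (2.2) there is $\theta<1$ such that, for large $k$, $|u_j|\ge\delta$ implies $|u_j^+|\le\theta|u_j|$, while $|u_j|<\delta$ implies $|u_j^+|\le2\delta$. Thus $\limsup|u_j|\le2\delta$. $\square$

Let $S$ be the set of real numbers whose orbit under (2.3) reaches $0$. Fix a rational $\delta_0>0$ such that $\varphi<1$ on $(0,\delta_0]$. Then $S\cap[-\delta_0,\delta_0]=\{0\}$. Each bounded set is mapped into $[-\delta_0,\delta_0]$ by some iterate of (2.3), and the iterates are nonconstant rational functions. So $S$ meets each bounded set in finitely many points.

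**Lemma 2.4.** *Suppose that $r_k>0$, $r_k\to0$ and*
$$
r_{k+1}=r_k\bigl(1-(c+o(1))r_k^q+\delta_k\bigr),\qquad \sum_k|\delta_k|<\infty.
$$
*Then $r_k^{-q}\sim cqk$. In particular, $|s_k|^{-q}\sim cqk$ if $s_0\notin S$.*

**Proof.** For $Y_k=r_k^{-q}$ we have $Y_{k+1}=(1+\delta_k')(Y_k+cq+o(1))$ with $\sum|\delta_k'|<\infty$. Starting from a large index, divide by the partial products of $\prod(1+\delta_k')$, which converge to a positive limit, and sum. $\square$

**Lemma 2.5.** *Let $\{x_k\}$ be a Newton sequence of a cascade, and let $\alpha_k$ be the value of $\alpha$ at $x_k$. If $\sum s_k\alpha_k<\infty$, then $\{x_k\}$ converges to a point of $Z$. Otherwise it is unbounded.*

**Proof.** If $s_0\in S$, then eventually $s_k=\alpha_k=\beta_k=0$. The series is finite, and by (2.5) we eventually have $y_k=0$ and $t_k$ constant. The claim follows from Lemma 2.3(iii).

Let $s_0\notin S$. Then $s_{k+1}=-(1+o(1))s_k$ and $\alpha_k,\beta_k=O(|s_k|^3)$. For $Y_k=y_k/s_k$, (2.5) gives
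$$
Y_{k+1}=-1+o(1)\,(1+|Y_k|+|t_k|),\qquad
t_{k+1}-t_k=-s_k\alpha_k\bigl(Y_k+(1+o(1))Y_{k+1}\bigr). \tag{2.6}
$$
If $\{t_k\}$ is bounded, then $Y_k\to-1$ and $t_{k+1}-t_k=(2+o(1))s_k\alpha_k$. Since $s_k\alpha_k\ge0$, the series converges, $t_k$ converges, and $y_k\to0$.

Conversely, suppose that the series converges, and let $T_k=\max_{j\le k}(1+|t_j|)$. The first relation in (2.6) gives $|Y_k|+|Y_{k+1}|=O(T_k)$ by induction. The second then gives $T_{k+1}\le(1+Cs_k\alpha_k)T_k$. Hence $\{t_k\}$ is bounded, and the previous paragraph applies. $\square$

## 3. Convergence dichotomy

Let $P\in\mathbb Z[a_1,\dots,a_\nu]$ have degree at most $d$, where $\nu,d\ge1$. Put
$$
E=4d+3,\qquad H=\nu E,\qquad \Omega=4\nu H,\qquad q=3\Omega,
$$
and take $b$ from Lemma 2.2 with this $q$. The unknowns are
$$
x=(s,\zeta_0,\dots,\zeta_\nu,w_1,\dots,w_\nu,y,t)\in\mathbb R\times\mathbb C^{2\nu+1}\times\mathbb R^2.
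$$
We abbreviate
$$
\sigma=s^2,\qquad \varepsilon=\sigma^\Omega,\qquad \eta=\sigma^{d+1},
$$
and, for $s\ne0$,
$$
z_j=\frac{\zeta_j}{s},\qquad v_j=\frac{w_j}{s},\qquad a_j=\frac{\operatorname{Re}z_j}{\sigma},\qquad \lambda=\eta+P(a_1,\dots,a_\nu)^2.
$$
For $1\le j\le\nu$ the expression
$$
X_j=\varepsilon(ia_j+iz_0-\lambda)
$$
is a polynomial in $(s,\zeta)$, because $2\Omega\ge6d$. Its homogeneous parts $X_{j,n}$ have degrees $n\ge2\Omega-4d>0$. Define
$$
\mu_j=-\sum_n\frac{X_{j,n}}{2n},\qquad M_j=1+\mu_j+|\mu_j|^2\qquad(1\le j\le\nu),
$$
$$
R_j=1-\frac{i\,\varepsilon\sigma^{jE}}{4(\Omega+jE)}\quad(0\le j\le\nu),\qquad
\chi=-\frac{s\,\varepsilon\eta}{4(\Omega+d+1)},
$$
$$
\alpha=s^{\,q-2(\nu+1)H-1}\,|w_1\cdots w_\nu|^{2H}.
$$
Since $\operatorname{Re}M_j\ge3/4$ and $\operatorname{Re}R_j=1$, the system
$$
f_P=\bigl(b(s),\ b(R_0\zeta_0),\dots,b(R_\nu\zeta_\nu),\ b(M_1w_1+\chi),\dots,b(M_\nu w_\nu+\chi),\ y+s+t\alpha\bigr) \tag{3.1}
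$$
is a cascade. Finally, let
$$
U=\{x: s\notin S,\ \zeta_0\cdots\zeta_\nu\ne0\}.
$$
This set is open, its complement is a countable union of proper affine subspaces, and it contains the rational point $x^*=(\delta_0,\dots,\delta_0)$. Both $U$ and $x^*$ depend only on $\nu$ and $d$.

The unknowns have the following roles. The variable $s$ is a slow clock. The $\zeta_j$ rotate at widely separated speeds, so that $a=(a_1,\dots,a_\nu)$ sweeps a growing cube. The variable $w_j$ resonates when $a_j$ is close to a nonnegative integer and $P(a)$ is small. The last equation accumulates simultaneous resonances in $t$.

**Theorem 3.1.** *The system $f_P:\mathbb R^{4\nu+5}\to\mathbb R^{14\nu+12}$ is polynomial, has rational coefficients and can be computed from $P$. Its derivative has rank $4\nu+4$ everywhere, and $Z$ is a line of global minimizers of $\|f_P\|$. Moreover:*

(i) *If $P$ has no zero in $\mathbb N^\nu$, then (1.1) converges to a point of $Z$ from every initial point.*

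(ii) *If $P$ has a zero in $\mathbb N^\nu$, then (1.1) is unbounded from every initial point in $U$.*

**Proof.** The first assertions follow from the construction and Lemma 2.3. By Lemma 2.5 it remains to decide whether $\sum s_k\alpha_k$ converges, and we may assume that $s_0\notin S$. We have
$$
s\alpha=|s|^q\,\sigma^{-H}\,|v_1\cdots v_\nu|^{2H}. \tag{3.2}
$$
By Lemma 2.4,
$$
|s|^q\asymp 1/k,\qquad \varepsilon\asymp k^{-2/3},\qquad \varphi(s)=O(1/k).
$$
Thus $\sigma$, $\varepsilon$ and $\eta$ change by factors $1+O(1/k)$ in one step. Since $1/k\asymp\varepsilon\sigma^{\Omega/2}$ and $\Omega/2\ge2H$, we also have
$$
\varepsilon^2\sigma^{-4d}=O(1/k),\qquad 1/k=o(\varepsilon\sigma^H),\qquad 1/k=o(\varepsilon\eta\sigma). \tag{3.3}
$$

*Step 1: the rotations.* Since $\Delta s=-(2-\varphi(s))s$, formula (2.4) gives
$$
\zeta_j^+=-\Bigl(1-\varphi(|R_j\zeta_j|)+\frac{i\varepsilon\sigma^{jE}(1-\varphi(s)/2)}{R_j}\Bigr)\zeta_j. \tag{3.4}
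$$
The factor in parentheses has positive imaginary part. So $\zeta_j$ is either always zero or never zero, and $U$ is invariant under $N_{f_P}$.

The last term in the parentheses is $i\varepsilon\sigma^{jE}+O(\varepsilon^2)$. As $\zeta_j\to0$, the modulus of the factor is $1-(c+o(1))|\zeta_j|^q+O(\varepsilon^2)$. The errors are summable. By Lemma 2.4, either $z_j\equiv0$ or $|z_j|\to1$. In both cases,
$$
z_j^+=z_j\bigl(1+i\varepsilon\sigma^{jE}+O(1/k)\bigr). \tag{3.5}
$$
Using (3.3), we obtain, for large $k$ and $1\le j\le\nu$,
$$
|a_j|\le2/\sigma,\qquad |\Delta a_j|\le(1+o(1))\,\varepsilon\sigma^{jE-1}. \tag{3.6}
$$
The polynomial $P^2$ has degree at most $2d$. Hence
$$
\lambda=O(\sigma^{-2d}),\qquad |\Delta a_j|+|\Delta\lambda|=O(\varepsilon\sigma^{E-2d})=O(\varepsilon\eta^2\sigma). \tag{3.7}
$$

*Step 2: the $v_j$ are bounded.* Put $\hat u=(s,\zeta)$. By Step 1, $\hat u=O(|s|)$ and $\Delta\hat u=-2\hat u+O(\varepsilon|s|)$. The lower bound on the degrees in $\mu_j$ gives
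$$
|\mu_j|+|s|\,\|\mu_j'\|=O(\varepsilon\sigma^{-2d}).
$$
By Euler's identity, $-2\mu_j'(\hat u)\hat u=X_j$. Therefore
$$
\frac{M_j'\Delta\hat u}{M_j}=X_j+O(\varepsilon^2\sigma^{-4d})=X_j+O(1/k).
$$
Let $\varphi_j=\varphi(|M_jw_j+\chi|)$. This is nonnegative and tends to zero by Lemma 2.3(iii). The polynomial $\chi$ equals $-s^n/(2n-2)$ with $n=2(\Omega+d+1)+1$. Hence
$$
(2-\varphi_j)\chi+\chi'\Delta s=s\varepsilon\eta\,\bigl(1+O(\varphi_j+1/k)\bigr).
$$
Dividing (2.4) by (2.3), we get
$$
v_j^+=\bigl(1-\varphi_j+X_j+O(1/k)\bigr)v_j+\varepsilon\eta+O(\varepsilon\eta\varphi_j+1/k). \tag{3.8}
$$

Set $V_j=e^{-z_0}v_j$. By (3.5), $e^{-z_0^+}=e^{-z_0}(1-i\varepsilon z_0+O(1/k))$. This cancels the term $i\varepsilon z_0$ in $X_j$, so
$$
V_j^+=\bigl(1-\varphi_j+\varepsilon(ia_j-\lambda)+O(\varepsilon\varphi_j+1/k)\bigr)V_j+\varepsilon\eta e^{-z_0}+O(\varepsilon\eta\varphi_j+1/k). \tag{3.9}
$$
For large $k$ we have
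$$
|1-\varphi_j-\varepsilon\lambda+i\varepsilon a_j|\le1-\varphi_j-\varepsilon\lambda+\varepsilon^2a_j^2 .
$$
Also $\varepsilon^2a_j^2=O(1/k)$ and $\lambda\ge\eta$. By (3.3), the coefficient of $V_j$ in (3.9) has modulus at most $1-\varepsilon\eta/2$. Thus
$$
|V_j^+|\le(1-\varepsilon\eta/2)|V_j|+C\varepsilon\eta,
$$
and $V_j$ is bounded.

It follows that $w_j=O(|s|)$ and $\varphi_j=O(1/k)$. So (3.9) becomes
$$
V_j^+=\bigl(1+\varepsilon(ia_j-\lambda)\bigr)V_j+\varepsilon\eta e^{-z_0}+O(1/k). \tag{3.10}
$$

*Step 3: the response of $V_j$.* Define
$$
\gamma_{j,n}=\frac{\eta}{\lambda+i(n-a_j)},\qquad G_j(z)=\sum_{n=0}^\infty\gamma_{j,n}\frac{(-z)^n}{n!}.
$$
This is the classical series of an incomplete gamma function. We claim that
$$
V_j=G_j(z_0)+O(\sigma). \tag{3.11}
$$
Since $|\gamma_{j,n}|\le1$, the functions $G_j,G_j',G_j''$ are bounded on $|z|\le3$, uniformly in $k$. Comparing coefficients shows that
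$$
izG_j'(z)=(ia_j-\lambda)G_j(z)+\eta e^{-z}.
$$
The denominators of the $\gamma_{j,n}$ have modulus at least $\eta$. By (3.7) and (3.3), it follows that $\Delta\gamma_{j,n}=O(\varepsilon\eta\sigma)$ uniformly in $n$. Taylor's formula and (3.5) now give
$$
G_j^+(z_0^+)=\bigl(1+\varepsilon(ia_j-\lambda)\bigr)G_j(z_0)+\varepsilon\eta e^{-z_0}+O(\varepsilon\eta\sigma).
$$
Subtract this from (3.10), and put $D=|V_j-G_j(z_0)|/\sigma$. Since $\sigma/\sigma^+=1+o(\varepsilon\eta)$, we obtain
$$
D^+\le(1-\varepsilon\eta/3)D+C\varepsilon\eta
$$
for large $k$. Hence $D$ is bounded, which is (3.11).

*Step 4: $P$ has no zero in $\mathbb N^\nu$.* Let $k$ be large, and let $\mathbf n\in\mathbb N^\nu$ be nearest to $a$. If $\|a-\mathbf n\|_\infty\le\sigma^d$, then (3.6) gives $|P(a)-P(\mathbf n)|=O(\sigma)$. Since $|P(\mathbf n)|\ge1$, this forces $\lambda\ge1/4$. Otherwise some $a_j$ is at distance more than $\sigma^d$ from $\mathbb N$.

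In either case there is an index $j$ with $|\gamma_{j,n}|\le\eta/\sigma^d=\sigma$ for all $n$. By (3.11), $v_j=O(\sigma)$ for this index. The other $v_j$ are bounded. Thus (3.2) gives
$$
s_k\alpha_k=O(\sigma_k^H/k). \tag{3.12}
$$
As $\sigma_k\asymp k^{-2/q}$, the series converges. This proves (i).

*Step 5: $P$ has a zero $\mathbf n=(n_1,\dots,n_\nu)\in\mathbb N^\nu$, and $x_0\in U$.* Now $|z_j|\to1$ for all $j$. Call an index $k$ *resonant* if $\|a-\mathbf n\|_\infty\le\eta$ at step $k$. At a large resonant index, $P(a)=O(\eta)$, so $\lambda=(1+o(1))\eta$. Consequently $|\gamma_{j,n_j}|\ge1/2$, while $\gamma_{j,n}=O(\eta)$ uniformly for $n\ne n_j$. By (3.11),
$$
|V_j|\ge\frac1{2\,n_j!}-o(1).
$$
Hence there is $c_1>0$ such that
$$
s_k\alpha_k\ge c_1\sigma_k^{-H}/k\qquad\text{at every large resonant index }k. \tag{3.13}
$$

We count the resonant indices. Fix a large $k$, and put
$$
L_j=\lceil\varepsilon_k^{-1}\sigma_k^{-jE}\rceil\qquad(0\le j\le\nu).
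$$
Consider the window of $16L_\nu$ indices starting at $k$. Its length is $O(k^{5/6})=o(k)$. So $\sigma,\varepsilon,\eta$ are constant on it up to factors $1+o(1)$.

Let $1\le j\le\nu$, and take any interval of $16L_j$ indices in the window. By (3.5) and (3.3), the argument of $z_j$ increases by $(1+o(1))/L_j$ at each step. It therefore makes a full turn during the first $8L_j$ steps. In that time $a_j$ takes values above $1/(2\sigma)$ and below $-1/(2\sigma)$, so it crosses $n_j$. By (3.6), at the crossing and during the next $16L_{j-1}$ steps,
$$
|a_j-n_j|=O\Bigl(\frac{L_{j-1}}{\sigma L_j}\Bigr)=O(\sigma^{E-1})=o(\eta).
$$
Thus the interval contains a subinterval of $16L_{j-1}$ indices on which $|a_j-n_j|\le\eta$.

Apply this for $j=\nu,\nu-1,\dots,1$ in turn. The window then contains at least $16L_0$ resonant indices, which is a proportion at least $\sigma_k^H/2$. For large $k$, consecutive windows contained in $[k,2k)$ cover at least half of that interval. Together with (3.13), this yields
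$$
\liminf_{k\to\infty}\ \sum_{k\le j<2k}s_j\alpha_j>0. \tag{3.14}
$$
The series diverges, and (ii) follows. $\square$

One more complex unknown exchanges the two cases. The polynomial $A=\alpha/s$ is nonnegative and homogeneous of degree $N=q-2H-2$. Let $\tilde f_P$ be obtained from (3.1) by adjoining an unknown $\omega\in\mathbb C$ and the block $b(R_0(1+A)\omega)$, and by replacing $\alpha$ in the last equation with
$$
\tilde\alpha=s^{\,q-2\nu-5}\,|\omega\zeta_0\cdots\zeta_\nu|^2.
$$
This is again a cascade. Let $\tilde U$ be defined by $s\notin S$ and $\omega\zeta_0\cdots\zeta_\nu\ne0$.

**Theorem 3.2.** *The polynomial system $\tilde f_P:\mathbb R^{4\nu+7}\to\mathbb R^{14\nu+19}$ has derivative of rank $4\nu+6$ everywhere, and $Z$ is a line of global minimizers of $\|\tilde f_P\|$. If $P$ has a zero in $\mathbb N^\nu$, then (1.1) converges to a point of $Z$ from every initial point. If it has none, then (1.1) is unbounded from every initial point in $\tilde U$.*

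**Proof.** The unknowns $u=(s,\zeta,w)$ evolve exactly as before. By (2.4),
$$
\omega^+=-\Bigl(1-\varphi(|R_0(1+A)\omega|)+\frac{R_0'\Delta s}{R_0}+\frac{A'\Delta u}{1+A}\Bigr)\omega.
$$
As in (3.4), the factor is not real when $s\neq0$. So $\tilde U$ is invariant. Outside $\tilde U$ we eventually have $\tilde\alpha_k=0$, and the sequence converges by Lemma 2.5.

Let the initial point lie in $\tilde U$. By Steps 1 and 2 above, $u=O(|s|)$ and $\Delta u=-2u+O(\varepsilon\sigma^{-2d}|s|)$. Euler's identity gives
$$
A'\Delta u=-2NA+O(\sigma^{\Omega-2d-H-1}/k).
$$
The error is summable, since $\Omega>2d+H+1$. Also $R_0'\Delta s/R_0=i\varepsilon+O(\varepsilon^2)$ and $\omega\to0$. Hence
$$
|\omega_{k+1}|=|\omega_k|\Bigl(1-(c+o(1))|\omega_k|^q-\frac{2NA_k}{1+A_k}+\delta_k\Bigr),\qquad\sum|\delta_k|<\infty, \tag{3.15}
$$
where $A_k=s_k\alpha_k/\sigma_k\to0$.

If $P$ has no zero, then $\sum A_k<\infty$ by (3.12). Lemma 2.4 gives $|\omega_k|\sim|s_k|$. Hence $s_k\tilde\alpha_k\sim|s_k|^q\asymp1/k$, and the sequence is unbounded by Lemma 2.5.

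If $P$ has a zero, then (3.14) gives $\sum_{j<k}A_j\ge c_2k^{2/q}$ for some $c_2>0$ and all large $k$. By (3.15), $\omega_k=O(\exp(-c_2k^{2/q}))$. Thus $\sum s_k\tilde\alpha_k<\infty$, and the sequence converges. $\square$

**Remark 3.1.** There is no conflict with the criterion of [19]. Its hypothesis forces the steps to decrease geometrically. For $f_P$ the residual never falls below $\sqrt{2\nu+2}$, and the derivative of the Newton operator on $Z$ has the eigenvalue $-1$. From every point of $U$ the steps are at least of order $k^{-1/q}$.

## 4. Applications

We first apply the two theorems to the questions (L), (S) and (G). We then pass to square systems with true zeros.

**Corollary 4.1.** *Let $\mathcal A\subset\mathbb N$ be recursively enumerable or the complement of such a set. There are $m\le43$, $m<l\le145$, a map $f_e(x)\in\mathbb R^l$ that is polynomial in $(e,x)\in\mathbb R\times\mathbb R^m$ with integer coefficients, an open set $U\subset\mathbb R^m$ of full measure, and a rational point $x^*\in U$, such that the following hold for every $e\in\mathbb N$.*

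(i) *$\operatorname{rank}f_e'=m-1$ everywhere, and $Z$ is a line through $0$.*

(ii) *If $e\in\mathcal A$, then (1.1) converges from every initial point.*

(iii) *If $e\notin\mathcal A$, then (1.1) is unbounded from every point of $U$.*

**Proof.** Apply Lemma 2.1 to $\mathcal A$ or to its complement, and let $d\ge1$ bound the degree of $P$. Use Theorem 3.2 in the first case and Theorem 3.1 in the second, with $\nu=9$. The coefficients of the resulting system are polynomials in $e$ with rational coefficients, and $U$ and $x^*$ do not depend on $e$. Multiplying the system by a common denominator does not change (1.1). $\square$

Call a sufficient criterion *effective* if some algorithm halts exactly on the instances that satisfy it. For polynomial systems with rational data, the criteria of [19, Corollaries 4.2 and 4.4], with $L$ and $\gamma$ existentially quantified, are first-order statements over the real field. They are therefore effective by Tarski's theorem.

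**Corollary 4.2.** *There is a constant $d_*$ such that the following hold for real polynomial systems with constant rank derivatives, at most $43$ unknowns, at most $145$ equations and degree at most $d_*$.*

(i) *For each of (L), (S) and (G), with integer coefficients and rational points as data, no algorithm halts exactly on the positive instances, and none halts exactly on the negative instances.*

(ii) *Every effective sufficient criterion for one of these questions fails to apply to some system for which (1.1) converges from every initial point.*

(iii) *For each of the three questions, the set of real data with a positive answer is not definable in any o-minimal expansion of the real field. In particular, it is not semialgebraic.*

(iv) *If ZFC is consistent, there is such a system with integer coefficients, and a rational point $x^*$, for which (1.1) converges from every initial point but ZFC does not prove convergence from $x^*$.*

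**Proof.** In Corollary 4.1, the answers to (L) at $\xi=0$, to (S) at $x^*$ and to (G) are all positive exactly when $e\in\mathcal A$. Let $\mathcal B$ be recursively enumerable but not recursive. Taking $\mathcal A=\mathbb N\setminus\mathcal B$ and then $\mathcal A=\mathcal B$ proves (i).

With $\mathcal A=\mathbb N\setminus\mathcal B$, the numbers $e$ for which an effective sufficient criterion applies form a recursively enumerable subset of $\mathcal A$. This subset is proper, which proves (ii).

Pulling back a definable set of data by $e\mapsto f_e$ gives a finite union of points and intervals. Its intersection with $\mathbb N$ is finite or cofinite, and $\mathcal A$ is neither. This proves (iii).

Finally, if $e\in\mathcal B$, then ZFC verifies a zero of $P(e,\cdot)$ and proves Theorem 3.1. So it proves divergence from $x^*$. If ZFC is consistent, provable convergence from $x^*$ is therefore an effective sufficient criterion on this family, and the argument for (ii) gives (iv). $\square$

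To reach systems with true zeros, we show that the classical Newton method can execute a prescribed rational iteration exactly. Let $g=\Gamma/D$, where $\Gamma:\mathbb R^m\to\mathbb R^m$ is polynomial and $D$ is a polynomial without real zeros. For $X=(\tau,\rho,x,y)\in\mathbb R\times\mathbb R\times\mathbb R^m\times\mathbb R^m$, put
$$
p_1=\rho-\tau^3,\qquad p_2=y-\tau^3x,\qquad \mathcal M=\{X:\tau\ne0,\ p_1=0,\ p_2=0\},
$$
and define the square system
$$
F(X)=\Bigl(\tau^2,\ \ 4\rho+\tau^3,\ \ 5(8y-\tau^3x)-12p_1x,\ \ 5D(x)p_2+p_1\bigl(7\Gamma(x)-12D(x)x\bigr)\Bigr). \tag{4.1}
$$

**Theorem 4.1.** *The zeros of $F$ are the points $(0,0,x,0)$, and $F'$ is singular at each of them. On $\mathcal M$ the derivative $F'$ is invertible, and the Newton step maps $\mathcal M$ into itself by*
$$
\tau^+=\tau/2,\qquad x^+=g(x).
$$
*For almost every $X_0\in\mathbb R^{2m+2}$, the classical Newton sequence is well defined and lies in $\mathcal M$ from $X_2$ on.*

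**Proof.** The description of the zeros is immediate, and the first row of $F'$ vanishes when $\tau=0$. For a polynomial $\psi$, write $\psi^\sharp=\psi+\psi'\Delta X$. The Newton equations are $F^\sharp=0$. If $\psi(X)=0$, then $(\psi\theta)^\sharp=\psi^\sharp\theta$ for every polynomial $\theta$.

Let $\tau\ne0$. The first equation gives $\tau^+=\tau/2$, so $(\tau^3)^\sharp=-\tau^3/2$. The second gives $\rho^+=\tau^3/8$. Hence
$$
p_1(X^+)=0,\qquad p_1^\sharp=\tfrac58\tau^3,\qquad (\tau^3x)^\sharp=\tau^3\bigl(x^+-\tfrac32x\bigr).
$$
If moreover $p_1(X)=0$, the third equation reads $40y^+-5\tau^3x^+=0$. Hence
$$
p_2(X^+)=0,\qquad p_2^\sharp=\tfrac18\tau^3(12x-7x^+).
$$
If also $p_2(X)=0$, the fourth equation reads
$$
\tfrac{35}{8}\tau^3\bigl(\Gamma(x)-D(x)x^+\bigr)=0.
$$
So on $\mathcal M$ the Newton equations have exactly one solution, and it is the one stated. In particular, $F'$ is invertible there.

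The same computation shows that $X_2\in\mathcal M$ whenever $F'(X_0)$ and $F'(X_1)$ are invertible. The two determinants are rational functions of $X_0$ that do not vanish on $\mathcal M$. Hence they are nonzero for almost every $X_0$. $\square$

**Corollary 4.3.** *Let $\mathcal A$ be as in Corollary 4.1. There are $n\le88$, square systems $F_e:\mathbb R^n\to\mathbb R^n$ that are polynomial in $(e,X)$ with integer coefficients, and a rational point $X^*$, such that the following hold for every $e\in\mathbb N$. The zeros of $F_e$ are singular and form a linear subspace of positive dimension. The classical Newton sequence is well defined from $X^*$ and from almost every initial point. From $X^*$ and from almost every initial point, it converges to a zero if $e\in\mathcal A$ and is unbounded if $e\notin\mathcal A$.*

**Proof.** Apply Theorem 4.1 to $g=N_{f_e}$. By the formula in the proof of Lemma 2.3, $g=\Gamma/D$ with $\Gamma$ and $D$ polynomial in $(e,x)$ and $D>0$. We may take their coefficients to be integers. Let $X^*=(1,1,x^*,x^*)\in\mathcal M$.

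Once a sequence lies in $\mathcal M$, its $x$-component is a Newton sequence for $f_e$. If that component converges, the whole sequence converges to a zero of $F_e$. This settles the case $e\in\mathcal A$.

For $e\notin\mathcal A$, it suffices to show that the $x$-component of $X_2$ lies in $U$ for almost every $X_0$. This component is a rational function of $X_0$. Its value at $X^*$ lies in $U$, because $U$ is invariant under $N_{f_e}$. The complement of $U$ is a countable union of affine subspaces, and the preimage of each is therefore contained in a proper algebraic set. $\square$

**Remark 4.1.** Question (L) asks only for convergence from a neighborhood. We make no assertion about Lyapunov stability in the convergent case. Our arguments also do not decide the status of (S) for square systems all of whose zeros are nonsingular.

We close with a small system that shows the drift behind Theorem 3.1.

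**Example 4.1.** For odd $n\ge3$, define $f:\mathbb R^3\to\mathbb R^3$ by
$$
f(s,y,t)=\Bigl(s,\ \ 1+\tfrac12s^2+\tfrac38s^4,\ \ y+s+ts^n\Bigr).
$$
The first two components satisfy (2.1) and (2.2) with $q=4$ and
$$
\varphi(s)=\frac{\frac{39}8s^4+\frac{63}{16}s^6}{1+\bigl(s+\frac32s^3\bigr)^2}.
$$
Their derivative is injective and their norm is smallest at $s=0$, so the proofs of Lemmas 2.3–2.5 apply with $\alpha=s^n$. The rank of $f'$ is $2$ everywhere, and $Z$ is the $t$-axis. For $s_0\notin S$ we have $s_k^4\sim2/(39k)$.If $n=5$, then $\sum s_k^6<\infty$, and Newton's method converges from every initial point. If $n=3$, then $\sum s_k^4=\infty$ for $s_0\notin S$, and it is unbounded from almost every initial point. Theorem 3.1 makes the choice between these two behaviors depend on the solvability of an arbitrary Diophantine equation.
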